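# More Replicates, Worse Decisions: The Regret of Causal Transport Robust Rules

Claude

*Autonomous unpublished manuscript*

A causal transport ball around the data differs from a Wasserstein ball only when several outcomes share a covariate value. We ask how well the resulting robust decision rule uses these replicates. Consider the feature-based newsvendor with additive noise, $K$ covariate values in dimension $d$, and $n$ demands at each, where $(\log K)^2\le n\le K^{2/d}$. We prove that the order-one rule of Yang, Zhang, Chen, Gao and Hu has regret at least of order $\min\{nK^{-2/d},1/n\}$. The bound holds for every nonconstant Lipschitz demand function and for all radii at once. It is sharp for $n\ge K^{1/d}$, where no radius beats radius zero by more than a constant factor. For $d\ge3$, the Wasserstein rule is polynomially better over a range of $n$. For smooth demand functions, even discarding all but one replicate can improve the optimally tuned causal rule polynomially. Causal transport of order two attains the same guarantee as the Wasserstein rule.

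*Key words*: Distributionally robust optimization; causal transport; feature-based newsvendor; regret; risk monotonicity

## 1. Introduction

A newsvendor who sees a covariate $X$ before the demand $Z$ solves

$$\min_f\ \mathbb E[\Psi(f(X),Z)],\qquad \Psi(w,z)=(1-\tau)(w-z)_++\tau(z-w)_+, \tag{1}$$

where $\tau\in(0,1)$ is the critical ratio. Suppose the data come from $K$ *sites*, that is, covariate values, with $n$ demands observed at each.

Yang, Zhang, Chen, Gao and Hu [16] robustify (1) over a causal transport ball. Their adversary must move the demands of a site together, whereas a Wasserstein adversary may move them separately. At transport order one, they reduce the optimization over all rules to a finite program. Their experiments favor the causal rule, generally more so as $K$ grows, and they leave performance guarantees for future work.

The two models coincide when $n=1$, so any difference comes from the replicates. Does the causal rule use them well, at least when its radius is tuned perfectly?

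### 1.1. Discussion on Pooling across Sites

The sample quantile at one site has error about $n^{-1/2}$, and neighboring sites are about $K^{-1/d}$ apart. A good rule should therefore pool neighbors whenever $n\ll K^{2/d}$. The following heuristic suggests that the causal rule stops pooling much earlier.

**Example 1 (Two sites).** Two sites at distance $s$ order their own sample quantiles, which differ by $a$. Let $\lambda$ be the price of transport. Moving a suitably chosen demand to the other site raises its cost by about $a$, so the Wasserstein model objects when $a\gtrsim\lambda s$. When the whole group moves, the first-order effects cancel, and the average cost rises by only about $a^2$. The causal model thus objects when $a^2\gtrsim\lambda s$.

Distant sites need different orders, so $\lambda$ cannot be small. Taking $a=n^{-1/2}$ and $s=K^{-1/d}$ suggests that causal pooling ends at $n\approx K^{1/d}$. ♣

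### 1.2. Our Contributions

(I) We prove a regret lower bound for the order-one causal rule that holds for each nonconstant Lipschitz demand function and survives any choice of radius. It grows linearly in $n$ up to $K^{1/d}$ and gives the exact rate from there to $K^{2/d}$ (Section 3).

(II) We show that the Wasserstein rule and the order-two causal rule are polynomially better when $n=K^{\theta/d}$ with $2/3<\theta<2$ (Section 4.1).

(III) For every smooth nonconstant demand function, we show that one demand per site gives a polynomially better tuned rule than $K^{1/d}$ demands per site (Section 4.2).

**Table 1** Regret when $n\asymp K^{1/d}$ and $d\ge3$, with $\gamma=\frac{d-2}{2d(d+2)}$

| Rule | Regret |
|---|---|
| Causal, order one, best radius | $\asymp K^{-1/d}$ |
| The same, keeping one demand per site (smooth case) | $\lesssim K^{-(1+\gamma)/d}$ |
| Wasserstein, order one | $\lesssim K^{-3/(2d)}$ |
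| Causal, order two | $\lesssim K^{-3/(2d)}$ |

### 1.3. Related Literature

**On causal transport in robust optimization.** The closest works are [16] and its Wasserstein predecessor [18], which introduced the Shapley policy and the Lipschitz-regularized formulation used below. Han [7] derives finite-sample upper confidence bounds from the adapted empirical measure of [1]. Zhang and Wang [17] study an entropic version of the causal model with parametric rules. The sensitivity formulas of [2, 8] involve conditional expectations of gradients, which is the infinitesimal form of the cancellation in Example 1. To our knowledge, none of these works compares the regrets of tuned causal and Wasserstein rules.

**On harm from additional data.** Risk can increase with sample size in empirical risk minimization [11] and in adversarial training [13]. For isotropic ridge regression, optimal tuning removes the effect [14]. Here a polynomial loss remains after optimal tuning.

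**On empirical risk minimization.** The classical entropy bound for Lipschitz classes is $K^{-1/d}$ when $d\ge3$ [3], and contribution (III) requires beating it. We borrow from [5, 10] the idea of combining convexity with concentration of locally optimal values, and add an averaging argument to control the bias.

Section 2 defines the rules, Sections 3 and 4 state the results, and Section 5 concludes. Complete proofs follow the references.

## 2. Robust Decision Rules with Replicated Data

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$. Fix any $\alpha\in(0,1)$. *With high probability* means with probability at least $1-\alpha$ for all large $K$, uniformly over the stated range of $n$. Positive constants $c,C$ may depend on $\alpha$ and on the model below, but not on $K$ or $n$.

**Assumption 1.** *The covariate $X$ is uniform on $\mathcal X=[0,1]^d$, and $Z=m(X)+\varepsilon$, where $m$ is $L$-Lipschitz and nonconstant. The noise $\varepsilon$ is integrable and independent of $X$. It has a bounded, continuous, positive density on $\mathbb R$, and its distribution function satisfies $F(0)=\tau$.*

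The last condition is a normalization that makes $m$ the optimal rule. The *regret* of a rule $f$ is its excess expected cost,

$$R(f)=\int_{\mathcal X}\psi(f(x)-m(x))\,dx,\qquad \psi(u)=\int_0^u(F(s)-\tau)\,ds.$$

We observe $X_k$ and $Z_{ki}=m(X_k)+\varepsilon_{ki}$ for $k\le K$ and $i\le n$, with all covariates and noises independent. Write

$$d_{kj}=\|X_k-X_j\|,\qquad \varphi_k(y)=\frac1n\sum_{i}\Psi(y,Z_{ki}).$$

### 2.1. The Causal Rule

As in the experiments of [16], the adversary moves covariates but not demands. A causal plan is then a family of probability measures $T_k$ on $\mathcal X$, and the robust cost of order $p$ is

$$V_p(f)=\sup\Big\{\frac1K\sum_k\int\varphi_k(f(x))\,T_k(dx):\ \frac1K\sum_k\int\|x-X_k\|^p\,T_k(dx)\le\rho^p\Big\}. \tag{2}$$

By [16, Theorems 1 and 3], minimizing $V_1$ reduces to

$$\min_{\lambda\ge0,\ w\in\mathbb R^K}\ \lambda\rho+\frac1K\sum_k\phi_k,\qquad \phi_k=\max_j\{\varphi_k(w_j)-\lambda d_{kj}\}. \tag{3}$$

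A solution is extended to $\mathcal X$ by the Shapley formula: $f_w(X_k)=w_k$, and elsewhere

$$f_w(x)=\arg\min_{y\in\mathbb R}\max_k\frac{|y-w_k|}{\|x-X_k\|}. \tag{4}$$

This is the rule $\mathsf C_{\mathsf{Lip}}$ of [16]. As noted in Remark 2 there, it satisfies

$$\varphi_k(f_w(x))\le\phi_k+\lambda\|x-X_k\|\qquad\text{for all }k\text{ and }x. \tag{5}$$

**Definition 1 (Oracle Regret).** Let $R^*(K,n)$ be the infimum of $R(f_w)$ over all radii $\rho\ge0$ and all solutions $(\lambda,w)$ of (3). ◇

A lower bound on $R^*$ covers every tuning method, including cross-validation.

### 2.2. The Wasserstein Rule

Put $\bar\tau=\max\{\tau,1-\tau\}$. Following [18], take

$$\widehat f\in\arg\min_f\ \frac1K\sum_k\varphi_k(f(X_k))+\bar\tau\rho\,\mathrm{Lip}(f). \tag{6}$$

Then $\widehat f$ is optimal for the order-one Wasserstein ball of radius $\rho$. The *Wasserstein rule* is the Shapley extension of its values at the sites. When $n=1$, these values also solve (3). Section EC.1 verifies these facts and (5).

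## 3. A Lower Bound at Every Radius

**Theorem 1 (Regret of the Causal Rule).** *Suppose Assumption 1 holds, $d\ge1$, and $(\log K)^2\le n\le K^{2/d}$. With high probability,*

$$c\,\min\Big\{nK^{-2/d},\ \frac1n\Big\}\ \le\ R^*(K,n)\ \le\ \frac Cn.$$

*The upper bound holds at $\rho=0$. In particular, $R^*(K,n)\asymp1/n$ when $n\ge K^{1/d}$.*

*Proof Sketch.* Small regret forces $\lambda$ to stay away from zero. By the optimality conditions of (3), a site departs from its sample quantile only if the adversary merges it with a site that pulls the order in the opposite direction. We call this a conflict.

Conflicts are either very short or of constant length, and strict convexity yields a region free of long ones. If $\lambda$ is large, a fixed fraction of the sites there have no conflict and keep their sampling error. If $\lambda$ is moderate, two separated sites at which the rule is accurate cannot be in substantial conflict. Balancing the pulls then requires many inaccurate sites. See Section EC.2. □

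**Remark 1 (Scope).** The proof treats every minimizer $w$ at every multiplier $\lambda$. The lower bound therefore also holds when demands can move at absolute-value cost, since that only adds the constraint $\lambda\ge\bar\tau$ to (3). Some choice of extension is necessary, because at $\rho=0$ optimality says nothing about a rule away from the sites. ◇

**Remark 2 (Comparison with the experiments in [16]).** Those experiments use $d=100$ and $K\le300$, so $K^{2/d}<1.2$. They lie outside the range of Theorem 1, which does not contradict them. Our results concern sites dense enough that pooling neighbors is useful. ◇

## 4. Rules That Do Better

### 4.1. Changing the Ball or the Order

**Theorem 2 (Wasserstein and Order-two Rules).** *Suppose Assumption 1 holds, $d\ge3$, and $K^{2/(3d)}\le n\le K^{2/d}$. Set $e_{K,n}=K^{-1/d}n^{-1/2}$, and fix a sufficiently large constant $A$. With high probability, the following rules have regret at most $Ce_{K,n}$:*

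(I) *the Wasserstein rule with $\rho=Ae_{K,n}$;*

(II) *every measurable rule $f$ with $V_2(f)\le\inf V_2+e_{K,n}$, where $\rho=AK^{-1/d}$.*

For $n\asymp K^{\theta/d}$ with $2/3<\theta<2$, both rules beat $R^*(K,n)$ by a factor of order at least $K^{\min\{3\theta-2,\,2-\theta\}/(2d)}$.

*Proof Sketch.* We construct a causal plan that moves sites by about $K^{-1/d}$ and cancels their sampling errors to first order. This bounds what any rule can gain by fitting noise. For (II), the order-two budget also makes long moves unprofitable against the true rule $m$. See Section EC.3. □

### 4.2. Discarding Replicates

**Theorem 3 (One Replicate Beats Many).** *Suppose Assumption 1 holds, $d\ge3$, and $\nabla m$ is Lipschitz. Let $\gamma=\frac{d-2}{2d(d+2)}$. With high probability,*

$$R^*(K,1)\le CK^{-(1+\gamma)/d},\qquad\text{and hence}\qquad R^*(K,\lceil K^{1/d}\rceil)\ge cK^{\gamma/d}\,R^*(K,1).$$

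*The first bound holds at the deterministic radius $\rho=AK^{-1/d}$, for a sufficiently large constant $A$.*

*Proof Sketch.* Consider how much noise a Lipschitz rule can fit inside a thin tube around a given function. This amount concentrates, and smoothing the center of the tube barely reduces its mean. Nearly all the noise fitted by $\widehat f$ can therefore be fitted close to $m$, so $\widehat f$ gains little by straying from $m$. See Section EC.4. □

## 5. Concluding Remarks

Moving replicates together makes the adversary's gain quadratic in the change of decision. With a linear transport cost, this prevents pooling over a polynomial range of sample sizes. A quadratic transport cost restores the Wasserstein guarantee, although the reduction (3) is stated only for order one.

We have not determined the exact oracle regret for $n\ll K^{1/d}$, and we do not claim that the bounds in Theorems 2 and 3 are sharp.

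# Proofs of Statements

## EC.1. Preliminaries

Write $r=K^{-1/d}$, $\sigma=n^{-1/2}$ and $m_k=m(X_k)$. Let $F_k$ be the empirical distribution function of the noises at site $k$, and set $D_k=\sup|F_k-F|$. The $F_k$ are independent of the covariates, and $\mathbb P(D_k>t)\le2e^{-2nt^2}$ by [12]. Since $\alpha$ is arbitrary, we may intersect finitely many high-probability events. We use the Chernoff, bounded differences and Dudley inequalities in their standard forms [4].

The function $\psi$ is strictly convex and $1$-Lipschitz, and

$$\psi(u)\asymp\min\{u^2,|u|\},\qquad \psi(u+v)\le C(\psi(u)+v^2). \tag{EC.1}$$

The right derivative of $\varphi_k$ at $y$ is $F_k(y-m_k)-\tau$. Hence, for every subgradient $g\in\partial\varphi_k(y)$,

$$|g-\psi'(y-m_k)|\le D_k,\qquad |\varphi_k(y)-\varphi_k(m_k)-\psi(y-m_k)|\le D_k|y-m_k|. \tag{EC.2}$$

*Proof of (5).* The claim is immediate if $x$ is a site or if $y=f_w(x)$ equals $w_k$. Otherwise assume $w_k<y$, the other case being symmetric. Let $s$ be the optimal value in (4). Optimality gives a $j$ with $w_j-y=s\|x-X_j\|$, while $y-w_k\le s\|x-X_k\|$. Thus $y=(1-t)w_k+tw_j$ with

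$$0\le t\le\frac{\|x-X_k\|}{\|x-X_k\|+\|x-X_j\|}.$$

Convexity gives $\varphi_k(y)\le\phi_k+t\lambda d_{kj}\le\phi_k+\lambda\|x-X_k\|$. □

*Proof of the claims in Section 2.2.* By [16, Remark 1], the Wasserstein dual objective is

$$\lambda\rho+\frac1{Kn}\sum_{k,i}\sup_x\{\Psi(f(x),Z_{ki})-\lambda\|x-X_k\|\}.$$

If $\mathrm{Lip}(f)\le\lambda/\bar\tau$, each supremum is attained at $X_k$. For any other $f$ with finite objective, let $f'$ be its $(\lambda/\bar\tau)$-Lipschitz upper envelope if $\tau\le1/2$, and its lower envelope otherwise. Each supremum for $f$ dominates both linear pieces of $\Psi(f'(X_k),Z_{ki})$. So $f'$ is no worse than $f$, and (6) solves the dual. For $n=1$ this is also the causal dual, and restricting a solution to the sites solves (3) by [16, Theorem 3]. □

## EC.2. Proof of Theorem 1

Put $\delta=\min\{r/\sigma,\sigma\}$, and note that $r\le\sigma\le1/\log K$. Subtract constants so that $\min\varphi_k=0$. Then $\phi_k\ge\varphi_k(w_k)\ge0$.

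We work on the event $\max_kD_k\le(\log K)^{-1/2}$, which has probability at least $1-2/K$. By (EC.2), every minimizer $\widehat m_k$ of $\varphi_k$ satisfies $|\widehat m_k-m_k|\le CD_k$. For $y$ in a fixed bounded interval and $g\in\partial\varphi_k(y)$, it follows that

$$\varphi_k(y)=\psi(y-m_k)+o(1),\qquad \varphi_k(y)\le|g|\,|y-\widehat m_k|\le C|g|(|g|+D_k). \tag{EC.3}$$

Fix $\lambda\ge0$, let $w$ minimize $\sum_k\phi_k$, and put $f=f_w$. Suppose $R(f)\le\eta\delta^2$, where $\eta\le1$ is a constant chosen last. We derive a contradiction on events that do not depend on $\lambda$ or $w$.

Since $R(f)=o(1)$, Markov's inequality gives:

(∗) Every point of $\mathcal X$ is within $o(1)$ of a point $x$ with $|f(x)-m(x)|=o(1)$.

**Step 1: The multiplier is not small.** Let $a_0=\min m$ and $a_1=\max m$. By (∗), $f$ takes values within $o(1)$ of both. Averaging (5) at two such points, and using (EC.3) and strict convexity, gives

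$$\phi_k\ge\varphi_k\big(\tfrac{a_0+a_1}2\big)+c-\lambda\sqrt d-o(1)\qquad\text{for all }k.$$

The constant vector with entries $(a_0+a_1)/2$ has objective $\sum_k\varphi_k((a_0+a_1)/2)$. Optimality therefore forces $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$.

**Step 2: Conflicts.** The subgradient optimality condition gives numbers $\pi_{kj}\ge0$ and $g_{kj}\in\partial\varphi_k(w_j)$ with

$$\sum_j\pi_{kj}=1,\qquad \sum_k\pi_{kj}g_{kj}=0,\qquad \pi_{kj}>0\ \Rightarrow\ \varphi_k(w_j)=\phi_k+\lambda d_{kj}. \tag{EC.4}$$

Say that $k$ and $l$ *conflict at $j$* if $\pi_{kj},\pi_{lj}>0$ and $g_{kj}g_{lj}<0$. The party with the negative subgradient is the *upper* party, and the other is the *lower* party.

If $\pi_{kj}g_{kj}\ne0$, then (EC.4) gives $k$ a conflict at $j$. Hence a site with no conflict has $\phi_k=0$, and $w_k$ minimizes $\varphi_k$.

Consider a conflict with upper party $k$, and let $\Delta=|m_k-m_l|$. Then $\widehat m_l\le w_j\le\widehat m_k$, so $w_j$ is bounded. By (EC.2)–(EC.4),

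$$|g_{kj}|+|g_{lj}|\le D_k+D_l+C\Delta, \tag{EC.5}$$

$$\phi_k+\phi_l+\lambda d_{kl}\le\varphi_k(w_j)+\varphi_l(w_j)\le C(D_k+D_l+\Delta)^2. \tag{EC.6}$$

Call the conflict *short* if $\Delta\le D_k+D_l$, and *long* otherwise. In a long conflict, (EC.6) and $\Delta\le Ld_{kl}$ give $\Delta\ge c\lambda$. Thus $m_k-m_l\ge c\lambda_0$. Since $m$ is bounded, long conflicts occur only if $\lambda$ is at most a constant $\lambda_1$.

**Step 3: A region without long conflicts.** Let $\bar\psi(a)=\max\{\psi(a),\psi(-a)\}$. In a long conflict, convexity on $[\widehat m_l,\widehat m_k]$ bounds the middle term of (EC.6) by $\bar\psi(m_k-m_l)+o(1)$.

Take two long conflicts, possibly equal, with upper parties $k,k'$ and lower parties $l,l'$. Put $a=m_k-m_l$ and $a'=m_{k'}-m_{l'}$. Adding the two bounds gives

$$\phi_l+\phi_{k'}+\lambda d_{lk'}\le\bar\psi(a)+\bar\psi(a')+\lambda_1d_{kl'}+o(1).$$

Now use (∗) and apply (5) to site $l$ near $X_{k'}$, and to site $k'$ near $X_l$. This shows that the left side is at least $\bar\psi(m_{k'}-m_l)-o(1)$. Consequently,

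$$\bar\psi(a+a')-\bar\psi(a)-\bar\psi(a')\le(L+\lambda_1)d_{kl'}+o(1).$$

The function $\bar\psi$ is strictly convex and vanishes at zero, and $a,a'$ lie in a fixed compact subset of $(0,\infty)$. Hence $d_{kl'}\ge s_0$ for a constant $s_0>0$.

So every upper party of a long conflict is at least $s_0$ from every lower party. The midpoint of a closest such pair is at least $s_0/2$ from all of these parties. Fix a partition of $\mathcal X$ into congruent cubes of diameter at most $s_0/4$. Some cube $Q$ is then at distance at least $s_0/4$ from every party to a long conflict. If there are no long conflicts, any cube will do.

**Step 4: Typical sites.** Call site $k$ *typical* if

1. $d_{kl}\ge r$ for all $l\ne k$;
2. $F_k(\sigma)\le\tau-\sigma$;
3. $D_l^2\le A_1\sigma^2(1+d_{kl}/r)$ for all $l$, including $l=k$.

A site lies in a given cube and satisfies the first two conditions with probability bounded below; for the second, use the central limit theorem. By a packing bound, changing one site changes the number of such sites by at most $C$. That number therefore concentrates.

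For $A_1\ge1$, the third condition fails with probability at most

$$2e^{-2A_1}\Big(1+K\int_{\mathbb R^d}e^{-2\|x\|/r}dx\Big)\le Ce^{-2A_1}.$$

Fix $A_1$ large. With high probability, every cube contains at least $cK$ typical sites, and $\sum_lD_l^2\le CK\sigma^2$. The second condition implies

$$\widehat m_k\ge m_k+\sigma,\qquad \varphi_k(m_k)\ge\sigma^2. \tag{EC.7}$$

**Case 1: $\lambda>A_2\sigma^2/r$, for a large constant $A_2$.** Let $k$ be typical in $Q$. If $i$ and $l$ are in a short conflict, (EC.6) gives

$$d_{il}\le\frac{C}{A_2}(2r+2d_{ki}+d_{il}).$$

Fix $A_2$ so that this implies $d_{il}\le(r+d_{ki})/2$. Taking $i=k$ shows that $k$ has no conflict. Hence $\sigma\le w_k-m_k\le C\sigma$.

If a site $i\ne k$ conflicts with $l$, then $\varphi_i(w_i)\le\phi_i$, together with (EC.1), (EC.2) and (EC.6), gives

$$|w_i-m_i|\le C(D_i+D_l+|m_i-m_l|).$$

For a short conflict, this is at most $C\sigma(1+d_{ki}/r)$, by the third condition and the bound on $d_{il}$. For a long conflict, it is at most $Cd_{ki}$, by the choice of $Q$. If $i$ has no conflict, then $|w_i-m_i|\le CD_i$. Since $d_{ki}\ge r$ and $\sigma\ge r$, in all cases

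$$|w_i-w_k|\le C\sigma d_{ki}/r.$$

Testing $y=w_k$ in (4) gives $|f(x)-w_k|\le C\sigma\|x-X_k\|/r$ whenever $\|x-X_k\|\le r/2$. Therefore $f-m\ge\sigma/2$ within distance $cr$ of $X_k$. There are at least $cK$ such balls, and they are disjoint. Thus $R(f)\ge c\sigma^2\ge c\delta^2$, a contradiction for small $\eta$.

**Case 2: $\lambda_0\le\lambda\le A_2\sigma^2/r$.** We choose a large constant $M$, and then small constants $t$, $t'$, $\eta$, in that order. Below, $c$ and $C$ do not depend on these four. Call site $l$ *regular* if

$$D_l\le M\sigma\qquad\text{and}\qquad\phi_l\ge\varphi_l(m_l)-t\lambda r.$$

*At most $CK/M^2$ sites are irregular.* The first condition fails for at most $CK/M^2$ sites. Suppose it holds, and that some $x$ within $t'r$ of $X_l$ has $|f(x)-m(x)|\le t'\delta$. By (5) and (EC.2),

$$\phi_l\ge\varphi_l(m_l)-M\sigma t'(\delta+Lr)-t'\lambda r.$$

Since $\sigma\delta\le r$ and $\lambda\ge\lambda_0$, the site is regular for small $t'$.

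Decrease $t'$ so that, with high probability, at most $K/M^2$ sites have a neighbor within $2t'r$. The remaining irregular sites have disjoint balls of radius $t'r$, each contributing at least $c(t')^{d+2}\delta^2/K$ to $R(f)$. For small $\eta$, there are at most $K/M^2$ of them.

*Regular sites with $d_{kl}\ge r$ cannot have a short conflict with $|g_{kj}|,|g_{lj}|\ge\sigma/M$.* Suppose they do, with $k$ the upper party. Regularity, (EC.4) and convexity give

$$\lambda(d_{kj}-tr)\le|g_{kj}|(m_k-w_j),\qquad \lambda(d_{lj}-tr)\le|g_{lj}|(w_j-m_l).$$

By (EC.5), both subgradients have modulus in $[\sigma/M,CM\sigma]$. Divide by these moduli and add:

$$\frac{\lambda d_{kl}}{CM\sigma}-\frac{2tM\lambda r}{\sigma}\le m_k-m_l\le Ld_{kl}.$$

For $t\le1/(4CM^2)$, this forces $\lambda_0\le2CML\sigma$, which is false for large $K$.

*The pulls cannot balance.* Let $S$ be the set of regular typical sites in $Q$. For large $M$, we have $|S|\ge cK$. Take $t\le1/(2A_2)$. If $k\in S$ and $\pi_{kj}>0$, then (EC.7) gives

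$$\varphi_k(w_j)\ge\phi_k\ge\sigma^2/2.$$

So $g_{kj}\ne0$, and $k$ has a conflict at $j$. In particular $w_j$ is bounded, and (EC.3) gives $|g_{kj}|\ge c\sigma\ge\sigma/M$ for large $M$.

Every site $l$ opposing $k$ at $j$ is in a short conflict with it, so $|g_{lj}|\le C(\sigma+D_l)$. By the preceding claim, either $l$ is irregular or $|g_{lj}|<\sigma/M$. Apply $\sum_k\pi_{kj}g_{kj}=0$ to each sign separately, and sum over $j$:

$$cK\sigma\le\sum_{k\in S}\sum_j\pi_{kj}|g_{kj}|\le\frac{K\sigma}M+C\sum_{l\text{ irregular}}(\sigma+D_l)\le\frac{CK\sigma}M.$$

The last step is Cauchy–Schwarz. For large $M$ this is a contradiction, which proves the lower bound.

**The upper bound.** At $\rho=0$, the vector $w_k=\widehat m_k$ solves (3) with any sufficiently large $\lambda$. Fix $x$, and let $b_j=\|x-X_j\|$ and $b=\min_jb_j$. Testing $y=m(x)$ in (4) gives

$$|f_w(x)-m(x)|\le2b\max_j\frac{|w_j-m(x)|}{b_j}\le2Lb+C\Big(1+\frac br\Big)\max_j\frac{D_j}{1+b_j/r}.$$

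We have $\mathbb P(b>tr)\le e^{-ct^d}$. By a union bound as in Step 4, the last maximum exceeds $t\sigma$ with probability at most $Ce^{-t^2}$ for $t\ge1$. The right side therefore has second moment at most $C\sigma^2$. Integrate over $x$ and apply Markov's inequality. □

## EC.3. Proof of Theorem 2

Assume $d\ge3$. Let $\xi_k=F_k(0)-\tau$ and $\bar\xi=K^{-1}\sum_k\xi_k$. With high probability, $K^{-1}\sum_k\xi_k^2\le C\sigma^2$ and $|\bar\xi|\le C\sigma K^{-1/2}=o(r\sigma)$. We have

$$\varphi_k(m_k+t)-\varphi_k(m_k)=\xi_kt+B_k(t),\qquad B_k(t)=\int_0^t(F_k(s)-F_k(0))\,ds. \tag{EC.8}$$

Each $B_k$ is convex and nonnegative, with $B_k(0)=0$ and $\mathbb EB_k=\psi$. For a function $u$, write

$$\zeta(u)=\frac1K\sum_k\xi_ku(X_k),\qquad B(u)=\frac1K\sum_kB_k(u(X_k)).$$

Let $\mathsf U$ be the uniform law on $\mathcal X$.

**Lemma EC.1 (Balancing Plan).** *For every $n\ge1$, with high probability there are probability measures $T_k$ such that*

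$$\frac1K\sum_k\xi_kT_k=\bar\xi\,\mathsf U,\qquad \frac1K\sum_kT_k\ge c\,\mathsf U,\qquad \frac1K\sum_k\int\|x-X_k\|^2\,T_k(dx)\le Cr^2.$$

*Proof.* For $d\ge3$, the expected squared 2-Wasserstein distance between $\mathsf U$ and the empirical measure of $N$ uniform points is at most $CN^{-2/d}$ [15, 6]. For a nonempty index set $I$, disintegrate the optimal coupling into probability measures $T_k^I$ with $\sum_{k\in I}T_k^I=|I|\mathsf U$. By exchangeability, each has expected squared cost at most $C|I|^{-2/d}$.

Condition on the $\xi_k$, and leave sites with $\xi_k=0$ in place. Divide the others into three classes: $\xi_k<0$, $0<\xi_k\le\sigma$, and $\xi_k>\sigma$. Within a class, let $I(t)=\{l:|\xi_l|>t\}$ and

$$T_k=\frac1{|\xi_k|}\int_0^{|\xi_k|}T_k^{I(t)}\,dt.$$

Summing over the class gives $\sum|\xi_k|T_k=(\sum|\xi_k|)\mathsf U$, which proves the identity.

For the middle class, it also gives $\sum T_k\ge\sigma^{-1}(\sum\xi_k)\mathsf U$. We have $\mathbb E[\xi_k\mathbf 1\{0<\xi_k\le\sigma\}]\ge c\sigma$. This follows from the central limit theorem for large $n$, and otherwise from the lattice spacing $1/n\le\sigma$. The law of large numbers proves the second claim.

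If $|\xi_k|$ is the $i$-th largest in its class, then $|I(t)|\ge i$ for $t<|\xi_k|$. The expected total squared cost is thus at most $C\sum_{i\le K}i^{-2/d}\le CKr^2$. □

**Lemma EC.2 (Empirical Curvature).** *Let $\widehat F$ be the empirical distribution function of $N$ independent noises. There is a random $\beta\ge0$ with $\mathbb P(\beta>y)\le Ce^{-Ny/8}$ such that, whenever $\beta\le c$,*

$$\int_0^t(\widehat F(s)-\widehat F(0))\,ds\ge\tfrac14\psi(t)-C\beta^2\qquad\text{for all }t.$$

*Proof.* Set $\beta=\sup_s\{\frac12|F(s)-\tau|-|\widehat F(s)-\widehat F(0)|\}$. If $\beta>y$, then for some integer $i\ge2$, an interval with endpoint zero and probability $iy$ has empirical mass below $iy/2$. By Chernoff's bound, this has probability at most $2\sum_{i\ge2}e^{-Niy/8}$, which gives the tail bound. The integral is at least $\frac12\psi(t)-\beta|t|$, and (EC.1) finishes the proof. □

**Lemma EC.3 (Basic Bound).** *Let $n\ge1$ and $\rho=Ar\sigma$, with $A$ a large constant. With high probability, every solution of (6) satisfies $\mathrm{Lip}(\widehat f)\le C$ and $B(\widehat f-m)\le Cr\sigma$. Moreover, the Wasserstein rule has regret at most $C(R(\widehat f)+r^2)$.*

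*Proof.* Put $u=\widehat f-m$ and $\Lambda=\mathrm{Lip}(\widehat f)$. Compare $\widehat f$ with $m$ in (6), and apply Lemma EC.1 and Cauchy–Schwarz:

$$B(u)+\bar\tau\rho\Lambda\le\rho L+|\zeta(u)|\le\rho L+C_1r\sigma(\Lambda+L)+|\bar\xi|\,\Big|\int u\,d\mathsf U\Big|.$$

Here $C_1$ does not depend on $A$.

Let $t$ be the value of $u$ closest to zero. Then $B(u)\ge K^{-1}\sum_kB_k(t)$. The law of large numbers at $\pm1$ and convexity give $|t|\le1+CB(u)$. Since $|\int u\,d\mathsf U|\le|t|+\sqrt d(\Lambda+L)$, the last term above is $o(r\sigma)(1+\Lambda+B(u))$. Taking $A\ge4C_1$ proves the first two bounds.

Testing $y=\widehat f(x)$ in (4) shows that the Wasserstein rule differs from $\widehat f$ at $x$ by at most $2\Lambda\min_k\|x-X_k\|$. The squared integral of this quantity is at most $Cr^2$ with high probability. Now use (EC.1). □

*Proof of Theorem 2.* In the stated range, $n^{-2}\le r\sigma$ and $r^2\le r\sigma$. Apply Lemma EC.2 at every site. With high probability,

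$$B_k\ge\tfrac14\psi-C\beta_k^2\ \text{ for all }k,\qquad \frac1K\sum_k\beta_k^2\le Cr\sigma. \tag{EC.9}$$

(I) Put $u=\widehat f-m$. By Lemmas EC.1 and EC.3, (EC.1) and (EC.9),

$$R(\widehat f)\le\frac CK\sum_k\int\psi(u)\,dT_k\le\frac CK\sum_k\psi(u(X_k))+Cr^2\le Cr\sigma.$$

Lemma EC.3 transfers this bound to the Wasserstein rule.

(II) Let $V_0=K^{-1}\sum_k\varphi_k(m_k)$. By (EC.2),

$$\varphi_k(m(x))-\varphi_k(m_k)\le LD_k\|x-X_k\|+C\|x-X_k\|^2.$$

Cauchy–Schwarz gives $V_2(m)\le V_0+Cr\sigma$ with high probability. The same bound therefore holds for every $f$ in the statement.

For large $A$, the plan of Lemma EC.1 is feasible in (2). Since $V_2(f)$ is finite, $f$ is integrable under each $T_k$, and (EC.8) yields

$$V_2(f)-V_0\ge\bar\xi\int(f-m)\,d\mathsf U+\frac1K\sum_k\xi_k\int(m-m_k)\,dT_k+\frac1K\sum_k\int B_k(f-m_k)\,dT_k.$$

The first term is at least $-o(r\sigma)(1+R(f))$, and the second is at least $-Cr\sigma$. By (EC.9), (EC.1) and Lemma EC.1, the third is at least $cR(f)-Cr\sigma$. Hence $R(f)\le Cr\sigma$. □

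## EC.4. Proof of Theorem 3

Take $n=1$ and $\rho=Ar$, and put $u=\widehat f-m$. By Section 2.2 and Lemma EC.3, it suffices to prove $R(\widehat f)\le Cr^{1+\gamma}$. Set

$$h=r^{1/(2d+4)},\qquad \omega=rh^{-2/d}.$$

Then $r\le\omega\le h$ and $K^{-1/2}\omega^{1-d/2}=\omega h=r^{1+\gamma}$.

**Step 1: A preliminary bound.** Partition $\mathcal X$ into congruent cubes of side $\asymp r^{3/4}$. With high probability, each contains $\asymp r^{-d/4}$ sites. Replacing $u$ on a cube by its value closest to zero can only decrease each $B_k(u(X_k))$. This changes $u$ by at most $Cr^{3/4}$. Apply Lemma EC.2 to the pooled noises in each cube, and use (EC.1) and $r^{d/2}\le r^{3/2}$. With high probability,

$$R(\widehat f)\le C\big(B(u)+r^{3/2}\big). \tag{EC.10}$$

Lemma EC.3 now gives $R(\widehat f)\le Cr$. Since $\mathrm{Lip}(u)\le C$, integrating near a maximum of $|u|$ shows that $\|u\|_\infty\le C_2r^{1/(d+2)}=C_2h^2$.

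**Step 2: Fitting noise inside a tube.** For deterministic $\Lambda$ and $v$ with $\mathrm{Lip}(v)\le\Lambda$, define

$$H_\Lambda(v)=\min\{\zeta(f-v):\ \mathrm{Lip}(f)\le\Lambda,\ \|f-v\|_\infty\le\omega\}.$$

This function is convex in $v$, and lower semicontinuous by the Arzelà–Ascoli theorem. Changing one observation changes it by at most $2\omega/K$.

For $y\in\mathcal X$, put $v_y(x)=v((1-h)x+hy)$, and let $\mathsf Sv=\int v_y\,dy$. If $f$ is feasible for $v$, then $f_y$ is feasible for $v_y$. The points $(1-h)X_k+hy$ can be coupled to uniform points so that each differs with probability at most $dh$. Hence $\mathbb EH_\Lambda(v_y)\le\mathbb EH_\Lambda(v)+2dh\omega$. By Jensen's inequality, the same bound holds for $\mathsf Sv$.

Now suppose $\|v-m\|_\infty\le C_2h^2$. Since $\mathsf S$ averages over cubes of side $h$ and $\nabla m$ is Lipschitz,

$$\mathrm{Lip}(\mathsf Sv-m)\le\frac{C\|v-m\|_\infty}h+Ch\le C_3h.$$

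Adding $m-\mathsf Sv$ to a feasible function gives $H_{\Lambda+C_3h}(m)\le H_\Lambda(\mathsf Sv)$. Therefore

$$\mathbb EH_{\Lambda+C_3h}(m)\le\mathbb EH_\Lambda(v)+2dh\omega. \tag{EC.11}$$

**Step 3: Concentration.** Let $\Lambda$ range over the multiples of $h$ in a bounded interval large enough for Lemma EC.3. For each $\Lambda$, choose an $\omega$-net in the supremum norm inside

$$\{v:\ \mathrm{Lip}(v)\le\Lambda,\ \|v-m\|_\infty\le C_2h^2\},$$

discarding $\Lambda$ if this set is empty.

Uniformly bounded, uniformly Lipschitz classes on $\mathcal X$ have metric entropy at most $Cs^{-d}$ at scale $s$ [9]. So the nets can be chosen with at most $\exp(C\omega^{-d})$ elements in total. By bounded differences and a union bound, with high probability every $H_\Lambda(v)$ on the nets, and every $H_{\Lambda+C_3h}(m)$, is within

$$C\omega\sqrt{\omega^{-d}/K}=C\omega h$$

of its mean.

The process $\zeta$ is centered and sub-Gaussian for the metric $K^{-1/2}\|\cdot\|_\infty$. By Dudley's inequality, with high probability the maximum over the nets satisfies

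$$\max_v|\zeta(v-m)|\le\frac C{\sqrt K}\int_0^1\max\{s,\omega\}^{-d/2}\,ds\le C\omega h.$$

**Step 4: Comparison.** Round $\mathrm{Lip}(\widehat f)$ up to a grid value $\Lambda$, and choose $v$ in its net within $\omega$ of $\widehat f$. Let $f'$ attain $H_{\Lambda+C_3h}(m)$. By Step 3 and (EC.11),

$$\zeta(u)\ge H_\Lambda(v)+\zeta(v-m)\ge\zeta(f'-m)-C\omega h.$$

Since $\|f'-m\|_\infty\le\omega$, with high probability

$$B(f'-m)\le\frac1K\sum_k\big(B_k(\omega)+B_k(-\omega)\big)\le C\omega^2.$$

Comparing $\widehat f$ with $f'$ in (6) gives

$$B(u)\le C(\omega^2+\omega h+\rho h)\le Cr^{1+\gamma}.$$

By (EC.10), this proves the bound on $R^*(K,1)$. Theorem 1 gives $R^*(K,\lceil K^{1/d}\rceil)\ge cr$, and the second assertion follows. □
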